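# From Free to Classical Independence in Random Matrix Product Unitaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random matrix product unitary is a staircase of $n$ Haar-random gates with bond dimension $\chi$ and local dimension $d$. It was recently shown to make observables on its two end gates freely independent as $\chi\to\infty$, with corrections of order $n/\chi^2$. We ask which kind of independence replaces freeness when these corrections are not small. We prove that every fixed-order out-of-time-ordered correlator (OTOC) of bounded observables on the end gates is approximated by an explicit function of $\tau=n(1-d^{-2})/\chi^2$, with bias and variance $O(\chi^{-2})$ uniformly in $n$ and $d$. The limiting joint law runs from free independence at $\tau=0$ to classical independence as $\tau\to\infty$. It is generated by a non-crossing version of Kingman's coalescent, with each bond playing the role of one generation of $\chi^2$ individuals. In this law, the second and fourth moments of the commutator of two non-scalar observables decay as $e^{-\tau}$ and $e^{-(7-\sqrt{17})\tau/2}$. We also prove the conjectured form of the first correction to freeness, with closed formulas for its coefficients. A nested version of the coalescent gives all fixed-order OTOCs of Haar-random brickwork circuits at large local dimension and fixed distance from the light cone. Taking the local dimension to infinity before the rescaled time, the six-point front of traceless observables has an explicit, non-Gaussian profile.

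## I. Introduction

Chaotic dynamics changes the way in which two local observables are independent. At infinite temperature, observables on distinct sites commute and their mixed moments factorize classically. After a Haar-random rotation in large dimension, they instead obey the factorization rules of free probability [1, 2], which also organize the full eigenstate thermalization hypothesis [3]. Scrambling can therefore be viewed as a passage between two notions of independence [4]. This passage is recorded by the out-of-time-ordered correlators (OTOCs)
$$
\mathcal C_U=\langle U^\dagger A_1U\,B_1\cdots U^\dagger A_kU\,B_k\rangle, \tag{1}
$$
where $\langle\cdot\rangle$ is the normalized trace.

In Haar-random circuits the case $k=2$ is well understood. Its average is governed by a single random walker [5–7], and its fluctuations by interacting walkers [8]. A joint law, however, requires every $k$. Higher-order OTOCs have been measured [9], and they have been studied analytically in dual-unitary circuits [4], in a subsystem coupled to a random bath [10], and in random Hamiltonian and circuit models [11].

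Dowling, De Nardis, Heinrich, Turkeshi and Pappalardi [12] introduced the *random matrix product unitary* (RMPU) as a minimal model for the emergence of freeness. They showed that its averaged OTOCs approach their free values as $\chi\to\infty$, found a first correction of order $n/\chi^2$, and conjectured its exact dependence on $n$. Double-scaling limits are known for other properties of such chains, including anticoncentration [13], the Pauli spectrum [14] and purification under monitoring [15, 16]. To our knowledge, the corresponding question about freeness has not been asked: *What is the joint law of two observables when $n/\chi^2$ is of order one? Is it still determined by their separate moments, and by which rule?*

In this work we answer this question at every fixed order $k$. The rule depends on the circuit only through
$$
\tau=\frac{n\,(1-d^{-2})}{\chi^2}. \tag{2}
$$
It is a free analogue of Kingman's coalescent [17], the process that describes the genealogy of a large population. The resulting law differs both from the $t$-freeness of Benaych-Georges and Lévy [18] and from the convex mixtures of classical and free laws used to approximate spin-chain spectra [19]. Our method also applies to stacks of staircases, and hence to brickwork circuits near their light cone. Table I summarizes the results.

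| Quantity | Regime | Result |
|---|---|---|
| End-to-end OTOCs of an RMPU | fixed $k$; all $n,d,\chi$ | free coalescent, with bias and variance $O(\chi^{-2})$ [Eq. (15)] |
| Second and fourth commutator moments | $\chi\to\infty$ at fixed $\tau$ | decay rates $1$ and $(7-\sqrt{17})/2$ [Eq. (20)] |
| Coefficient of $\chi^{-2}$ | fixed $k,n,d$ | conjecture of Ref. [12] holds [Eqs. (21), (22)] |
| OTOCs of $s$ stacked staircases | fixed $k,s$ | nested free coalescent, with bias and variance $O(\chi^{-2}+2^{-n})$ [Eq. (24)] |
| Six-point front, traceless observables | $\chi\to\infty$, then $\tau\to\infty$ | explicit skewed profile [Eq. (25)] |

*Table I. Summary of results. Errors are additive and observables have bounded operator norm.*

## II. From Weingarten Calculus to the Coalescent

We first write Haar averages as a moment–cumulant relation at finite dimension. We then identify the first correction to this relation with the merging of two blocks of a partition.

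### A. Moments and Cumulants at Finite Dimension

For $\pi\in S_k$, let $\#\pi$ be its number of cycles and $|\pi|=k-\#\pi$. We write $e$ for the identity, $\gamma=(12\dots k)$, and $\pi^*=\pi^{-1}\gamma$. The *defect* and the *genus*,
$$
h(\pi,\rho)=\tfrac12\big(|\rho|+|\rho^{-1}\pi|-|\pi|\big),\qquad g(\rho)=h(\gamma,\rho), \tag{3}
$$
are non-negative integers. Direct substitution gives
$$
g(\pi)+h(\pi,\rho)-g(\rho)=h(\rho^*,\pi^*)\ge0. \tag{4}
$$
The condition $h(\pi,\rho)=0$ defines a partial order $\rho\le\pi$. The permutations below $\gamma$ form the lattice $NC(k)$ of non-crossing partitions, ordered by refinement, and on it $\pi^*$ is the Kreweras complement [2].

Let $\zeta(\pi,\rho)$ and $H(\pi,\rho)$ be the indicators of $h(\pi,\rho)=0$ and $h(\pi,\rho)=1$. They are the first two coefficients of the matrix
$$
Z_x(\pi,\rho)=x^{-2h(\pi,\rho)},\qquad Z_x=\zeta+x^{-2}H+O(x^{-4}). \tag{5}
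$$
For operators $A_1,\dots,A_k$, the partitioned moment $\langle A\rangle_\pi$ is the product of $\langle A_iA_{\pi(i)}\cdots\rangle$ over the cycles of $\pi$. The partitioned free cumulants are defined by $\langle A\rangle_\pi=\sum_{\rho\le\pi}\kappa_\rho(A)$. Applying this definition to $B$ and using Eq. (4),
$$
\langle B\rangle_{\rho^*}=\sum_{\pi:\ g(\pi)+h(\pi,\rho)=g(\rho)}\kappa_{\pi^*}(B). \tag{6}
$$
For non-crossing $\rho$, the sum runs over $\rho\le\pi\le\gamma$.

Let $T_\pi$ permute the factors of $(\mathbb C^x)^{\otimes k}$, and set $t^x_\rho=x^{-|\rho|}T_\rho$. We call $y(\pi)=x^{-\#\pi}\operatorname{tr}[YT_\pi^{-1}]$ the moments of a replica operator $Y$. The moments of $A_1\otimes\dots\otimes A_k$ are $\langle A\rangle_\pi$, and those of $t^x_\rho$ are $Z_x(\pi,\rho)$. A Haar twirl preserves moments and maps into the span of the $T_\rho$, which are linearly independent for $x\ge k$. Hence
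$$
\mathbb E\big[U^{\dagger\otimes k}\,Y\,U^{\otimes k}\big]=\sum_{\rho\in S_k}(Z_x^{-1}y)(\rho)\,t^x_\rho . \tag{7}
$$
This is the Weingarten formula [20], written in terms of finite-dimensional cumulants as in Refs. [21, 22].

### B. A Bond as a Population of $\chi^2$ Individuals

Let $\pi\vee\rho$ denote the join among *all* set partitions. For $\pi,\rho\in NC(k)$,
$$
h(\pi,\rho)=\#\pi-\#(\pi\vee\rho). \tag{8}
$$
This is a known identity from the theory of Temperley–Lieb diagrams [23]. To prove it, place $k$ points on a circle. Draw a vertex inside the circle for each block of $\pi$ and a vertex outside for each block of $\rho$. Through each point, draw an edge joining the two blocks that contain it. The graph is planar, it has $\#(\pi\vee\rho)$ components, and the faces of these components are the cycles of $\rho^{-1}\pi$. Euler's formula, summed over components, reads $\#\pi+\#\rho-k+\#(\rho^{-1}\pi)=2\#(\pi\vee\rho)$. This is Eq. (8).

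Now let each block of $\pi$ choose one of $\chi^2$ parents uniformly and independently, and merge the blocks that share a parent. This is one backward generation of the Wright–Fisher model of population genetics. The probability that $\rho$ refines the resulting partition is $(\chi^2)^{\#(\pi\vee\rho)-\#\pi}$. By Eq. (8), it equals $Z_\chi(\pi,\rho)$ exactly.

### C. The Free Coalescent

Over many generations, Wright–Fisher genealogies converge to Kingman's coalescent, in which every pair of blocks merges at rate one. A merger can create a crossing, so a non-crossing version needs a rule for evaluating crossing partitions.

Every function $m$ on $NC(k)$ can be written uniquely as $m(\pi)=\sum_{\rho\in NC(k),\,\rho\le\pi}c(\rho)$. With $\le$ read as refinement, the right-hand side makes sense for every set partition and defines an extension $\tilde m$. This is the rule obeyed by the moments of identically distributed variables that are free over a common subalgebra [24]. We define the generator of the *free coalescent* by
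$$
(Lm)(\pi)=\sum_{\{V,W\}}\big[\tilde m(\pi_{VW})-m(\pi)\big],\qquad \pi\in NC(k), \tag{9}
$$
where the sum runs over pairs of blocks of $\pi$, and $\pi_{VW}$ is obtained by merging them.

For $m=\zeta(\cdot,\rho)$, a pair contributes one if $\pi_{VW}=\pi\vee\rho$ and zero otherwise. By Eq. (8),
$$
L\,\zeta(\cdot,\rho)=H(\cdot,\rho)\quad\text{on }NC(k),\qquad \rho\in NC(k). \tag{10}
$$
For $k\le3$ there are no crossings, and $L$ is Kingman's generator. At $k=4$ the single crossing partition has
$$
\tilde m(13|24)=m(13|2|4)+m(1|3|24)-m(1|2|3|4). \tag{11}
$$
Thus $L$ can split blocks and has negative off-diagonal entries. It is then no longer the generator of a Markov chain on partitions.

We also need the free analogue of the nested Kingman coalescent [25]. A *chain* is a sequence $\vec\sigma=(\sigma_1\le\dots\le\sigma_s)$ in $NC(k)$. We order such sequences componentwise and set $\sigma_{s+1}=\gamma$. A function $m$ on chains is a unique linear combination of the indicators $\zeta_{\vec\rho}=\mathbf 1[\vec\rho\le\cdot\,]$ of chains $\vec\rho$, and this again defines an extension $\tilde m$. We set
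$$
(L_sm)(\vec\sigma)=\sum_{i=1}^s\ \sum_{\{V,W\}}\big[\tilde m(\sigma_1,\dots,(\sigma_i)_{VW},\dots,\sigma_s)-m(\vec\sigma)\big], \tag{12}
$$
where $V,W$ are blocks of $\sigma_i$ lying in the same block of $\sigma_{i+1}$. In particular $L_1=L$. Equation (10) becomes
$$
(L_s\zeta_{\vec\rho})(\vec\sigma)=\sum_{i=1}^sH(\sigma_i,\rho_i)\prod_{l\ne i}\zeta(\sigma_l,\rho_l). \tag{13}
$$
Indeed, when the product is nonzero we have $\sigma_i\vee\rho_i\le\sigma_{i+1}$, so the only pair that can contribute automatically satisfies the nesting condition.

## III. Critical Random Matrix Product Unitaries

We describe an RMPU by a memory $M=\mathbb C^\chi$ that meets $n$ qudits $Q_j=\mathbb C^d$ in turn. Thus $U=U_1\cdots U_n$, with independent Haar-random gates $U_j$ on $M\otimes Q_j$. Permuting the legs of a gate does not change its distribution, so for $\chi=d^r$ this is the staircase of Ref. [12] with its outputs relabeled. We allow arbitrary integers $\chi,d\ge2$. As in Ref. [12], the $A_i$ act on the support $M\otimes Q_1$ of the first gate and the $B_i$ on the support $M\otimes Q_n$ of the last. We write $A_U=U^\dagger AU$.

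### A. Asymptotic Expression for OTOCs at Any Length

Evolve the partitioned moments of $A$ with the free coalescent, and insert them into the formula for free mixed moments:
$$
\mathcal C_\tau=\sum_{\sigma\in NC(k)}m_\tau(\sigma)\,\kappa_{\sigma^*}(B),\qquad m_\tau=e^{\tau L}m_0,\qquad m_0(\sigma)=\langle A\rangle_\sigma . \tag{14}
$$
Our central result is the following. *For every $k$ there is a constant $C_k$ such that, for all $n\ge1$, all $\chi,d\ge2$, and all operators $A_i,B_i$ of norm at most one on the first and last gate respectively,*
$$
\big|\mathbb E\,\mathcal C_U-\mathcal C_\tau\big|+\mathbb E\,\big|\mathcal C_U-\mathcal C_\tau\big|^2\le\frac{C_k}{\chi^2}, \tag{15}
$$
*where $\tau$ is given by Eq. (2).*

We outline the mechanism here and give the proof in App. A. By Eq. (7), adding one gate and contracting its outgoing qudit multiplies the cumulant vector of the memory by
$$
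\mathsf T=\Delta\,Z_{\chi d}^{-1}Z_\chi=\Delta\Big[1+\frac{1-d^{-2}}{\chi^2}\,\zeta^{-1}H+O(\chi^{-4})\Big],\qquad \Delta=\operatorname{diag}\big(d^{-2g(\rho)}\big). \tag{16}
$$
The factor $\Delta$ suppresses every permutation outside $NC(k)$ within a few steps. The non-crossing components change only over about $\chi^2$ steps, under the restriction of $\zeta^{-1}H$. By Eq. (10), this restriction is $L$ written in the cumulant basis. The separation of time scales is of the kind treated by Möhle for classical genealogies [26]. Since $L$ is not a Markov generator, uniformity in $n$ requires a further argument, which we obtain from unitarity.

At $\tau=0$, Eq. (14) is the rule of free independence. We show in App. A that $m_\tau(\sigma)\to\langle A_1\cdots A_k\rangle$ for every $\sigma$ as $\tau\to\infty$. Hence $\mathcal C_\tau\to\langle A_1\cdots A_k\rangle\langle B_1\cdots B_k\rangle$, which is classical independence.

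For fixed few-site observables $A$ and $B$, every mixed moment of $A_U$ and $B$ has the form (1). As $\chi\to\infty$ with $\tau$ convergent, their joint law therefore converges in probability to a tracial state determined by $\tau$ and their separate laws. Since the operators are bounded, the eigenvalue distribution of $A_U+B$, or of any other self-adjoint polynomial, also converges weakly in probability.

#### 1. Pauli Observables

Let $A$ and $B$ be traceless and Hermitian with $A^2=B^2=1$. Write $\mathcal C^{(k)}_\tau$ for Eq. (14) with all $A_i=A$ and all $B_i=B$. For $k=2$ we obtain $\mathcal C^{(2)}_\tau=p:=1-e^{-\tau}$, as the random-walk picture of Refs. [5, 6] predicts.

For $k=4$, Eq. (9) shows that $m_\tau=1$ on $1234$ and on the two non-crossing pairings, and that $m_\tau=p$ on the rotations of $123|4$ and $12|3|4$. The remaining values are $x=m_\tau(13|2|4)=m_\tau(1|3|24)$ and $z=m_\tau(1|2|3|4)$. By Eq. (11),
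$$
\dot x=2p-x-z,\qquad \dot z=4p+2x-6z,\qquad x(0)=z(0)=0. \tag{17}
$$
Since $\kappa_2(B)=1$, $\kappa_4(B)=-1$ and the odd cumulants vanish, $\mathcal C_\tau^{(4)}=2x-z$. Solving Eq. (17) gives
$$
\mathcal C^{(4)}_\tau=1-4e^{-\tau}+f(\tau),\qquad f(\tau)=\sum_\pm\Big(\frac32\mp\frac{13}{2\sqrt{17}}\Big)e^{-(7\pm\sqrt{17})\tau/2}. \tag{18}
$$
The decay rates of Kingman's coalescent are the integers $\binom j2$. The irrational rates here come entirely from the crossing rule (11).

Equation (18) also distinguishes this law from the two interpolations mentioned in the Introduction, under any change of parameter. For small $p$ it gives $\mathcal C^{(4)}=\frac43p^3+O(p^4)$. A convex mixture of the free and classical laws with $\mathcal C^{(2)}=p$ has $\mathcal C^{(4)}=p$. For $t$-free Pauli observables, $(AB)^2$ has the law of a free unitary Brownian motion [18]. This gives $\mathcal C^{(4)}=p^2(1+2\ln p)$, which is negative for small $p$.

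#### 2. Commutators of General Observables

For Pauli observables, $[A_U,B]=A_UB-(A_UB)^{-1}$. In the scaling limit we therefore find
$$
\big\langle|[A_U,B]|^2\big\rangle\to2e^{-\tau},\qquad \big\langle|[A_U,B]|^4\big\rangle\to 6-8\,\mathcal C^{(2)}_\tau+2\,\mathcal C_\tau^{(4)}=2f(\tau). \tag{19}
$$
The decay rates do not depend on the observables. *For any fixed non-scalar Hermitian matrices $A$ and $B$, the limits at fixed $\tau$ satisfy*
$$
\lim_{\chi\to\infty}\mathbb E\big\langle|[A_U,B]|^2\big\rangle\asymp e^{-\tau},\qquad \lim_{\chi\to\infty}\mathbb E\big\langle|[A_U,B]|^4\big\rangle\asymp e^{-(7-\sqrt{17})\tau/2}, \tag{20}
$$
*where $\asymp$ denotes upper and lower bounds with positive constants independent of $\tau$.*

To see this, take $j\in\{2,4\}$ and consider the limit of $(\mathbb E\langle|[A_U,B]|^j\rangle)^{1/j}$. It is a seminorm in each argument, vanishes on scalars, and depends only on the separate moments of $A$ and $B$. The identity and the unitary conjugates of a non-scalar Hermitian matrix span all Hermitian matrices of that size. Hence each of $A\otimes 1_2$ and $1\otimes\sigma^z$ is a finite real combination of the identity and conjugates of the other. The same holds for $B$. The triangle inequality then reduces Eq. (20) to Eq. (19).

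The second rate is about $1.438$. It would equal $2$ if all singular values of the commutator shrank together, and $1$ if a shrinking fraction of them stayed of order one while the others vanished. The approach to commutativity follows neither pattern.

### B. The First Correction to Freeness

On the basis of symbolic computations, Ref. [12] conjectured the exact $n$-dependence of the $\chi^{-2}$ term. Equation (16) proves this conjecture and determines the coefficients. *For fixed $k,n,d$ and bounded operators on the end gates,*
$$
\mathbb E\,\mathcal C_U=\mathcal C_0+\frac1{\chi^2}\Big[\Big(\frac n{d^2}-(n-1)\Big)a_k+\frac{b_k}{d^{2n}}\Big]+O(\chi^{-4}), \tag{21}
$$
*where*
$$
a_k=-\sum_{\substack{\pi,\rho\in NC(k)\\ \#(\pi\vee\rho)=\#\pi-1}}\kappa_\rho(A)\,\kappa_{\pi^*}(B),\qquad
b_k=\sum_{\substack{\rho\le\pi\\ g(\rho)=g(\pi)=1}}\kappa_\rho(A)\,\kappa_{\pi^*}(B). \tag{22}
$$
*If $k\ge3$ and all the operators are traceless, then $a_k=0$.*

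The proof is in App. B. Setting $n=1$ shows that $a_k+b_k$ is the corresponding coefficient for a single Haar-random unitary, as was also conjectured. For $k\le4$, Eq. (22) reproduces the polynomials listed in Ref. [12].

The two terms have different origins. By Eq. (10), $-a_k$ is the initial slope of $\mathcal C_\tau$, and it accounts for a single merger anywhere along the chain. The coefficient $b_k$ collects permutations that have genus one along the whole chain, and so pay a factor $d^{-2}$ at every gate.

### C. Stacked Staircases and the Brickwork Front

Now let each qudit meet $s$ memories $M_1,\dots,M_s$ of dimension $\chi$ in order. That is, $U=V_1\cdots V_n$ with $V_j=U_{1j}\cdots U_{sj}$, where the $U_{ij}$ are independent and Haar-random on $M_i\otimes Q_j$. The $A_i$ act on $M_1\otimes Q_1$ and the $B_i$ on $M_s\otimes Q_n$.

For $\chi=d$ this is the Haar-random brickwork circuit on an infinite line. Indeed, gates outside the forward light cone of $A$ or the backward light cone of $B$ cancel from Eq. (1). The remaining gates form an $s\times n$ rectangle, with depth $n+s-1$ and displacement $n-s$ between its first and last gate. The parameter $s$ measures how far $B$ lies inside the light cone of $A$.

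Define
$$
\mathcal C_{s,\tau}=\sum_{\sigma\in NC(k)}\big(e^{\tau L_s}m_0\big)(\sigma,\dots,\sigma)\,\kappa_{\sigma^*}(B),\qquad m_0(\vec\sigma)=\langle A\rangle_{\sigma_1}. \tag{23}
$$
*For every $k$ and $s$ there is a constant $C_{k,s}$ such that, for all $n\ge1$, all $\chi,d\ge2$, and all such operators of norm at most one,*
$$
\big|\mathbb E\,\mathcal C_U-\mathcal C_{s,\tau}\big|+\mathbb E\,\big|\mathcal C_U-\mathcal C_{s,\tau}\big|^2\le C_{k,s}\big[\chi^{-2}+(s-1)2^{-n}\big]. \tag{24}
$$
Equation (15) is the case $s=1$. Chains of non-crossing partitions were identified in Ref. [4] as labels of unit-eigenvalue modes in dual-unitary circuits. For Haar-random gates this degeneracy is lifted at order $\chi^{-2}$, and $L_s$ is the operator that lifts it.

Equation (23) gives access to the shape of the front at higher orders. Take all $A_i=A$ and $B_i=B$ traceless. Let $\tau\to\infty$ in Eq. (23) with $(s-\tau)/\sqrt\tau\to\xi$. Write $\phi$ for the standard Gaussian density and $\Psi(\xi)=\int_\xi^\infty\phi$. The four-point function tends to the familiar profile $\langle A^2\rangle\langle B^2\rangle\Psi(\xi)$ [5, 6]. *In the same limit, the six-point function satisfies*
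$$
\mathcal C^{(3)}_{s,\tau}\to\langle A^3\rangle\langle B^3\rangle\Big[\frac34\Psi(\xi)^2+\frac12\int_0^\infty\phi(y)\,\Psi\Big(\sqrt2\,\xi-\frac y3\Big)\,dy\Big]. \tag{25}
$$
The proof is in App. C. The bracket is the tail function of a distribution with mean $-2/(3\sqrt\pi)$. To leading exponential order, its left and right tails are $e^{-\xi^2/2}$ and $e^{-9\xi^2/10}$. The six-point front therefore moves with the same velocity as the four-point front, but it is not an error function of any width.

## IV. Discussion

We have determined the joint law of observables at the two ends of an RMPU of large bond dimension and arbitrary length. It remains a universal function of their separate laws. The microscopic parameters enter through the single time $\tau$, and the evolution in $\tau$ is Kingman's coalescent with classical cumulants replaced by free ones.

Our estimates hold at fixed $k$ and $s$, and we have not tracked how the constants grow. They give weak convergence of spectra, but no control of spectral edges or atoms. In particular, we do not know whether the spectrum of $A_UB$ for Pauli observables opens a gap at a finite value of $\tau$, in analogy with the spectral transition discussed in Ref. [9].

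The higher moments of the commutator raise a related question. Each of them can be computed from a finite matrix $L$, but we do not know how their decay rates grow with the order.

Finally, Eq. (25) is proved with the local dimension sent to infinity first. We have not treated fixed local dimension, or the diffusive limit of the eight-point function, where the crossing rule (11) first affects the front.

## Appendix A: Proof of the Scaling Limit

We prove Eq. (24). Put $\epsilon=\chi^{-2}$ and $\theta=d^{-2}\le\frac14$. All implicit constants depend only on $k$ and $s$, and we assume until the last step that $\chi$ exceeds such a constant.

Steps 1–3 hold for any fixed $\gamma\in S_k$. In that generality, $\mathcal C_U$ is the product of normalized traces along the cycles of $\gamma$, chains are sequences $\sigma_1\le\dots\le\sigma_s\le\gamma$, and $L_s$ is defined by Eq. (13). We use this for the variance.

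### 1. The Exact Transfer Matrix

We average the gates in the order in which they conjugate $A_1\otimes\dots\otimes A_k$. By Eq. (7), one gate maps $t^\chi_\rho\otimes t^d_\nu$ to $\sum_{\rho'}w(\rho'|\rho,\nu)\,t^\chi_{\rho'}\otimes t^d_{\rho'}$, where
$$
w(\cdot|\rho,\nu)=Z_{\chi d}^{-1}\big[Z_\chi(\cdot,\rho)\,Z_d(\cdot,\nu)\big] \tag{A1}
$$
and the product in brackets is pointwise. Each new qudit enters as $t_e^d$. After its last gate it is contracted with $d^{-\#\gamma}T_\gamma^{-1}$, which turns $t^d_\rho$ into the number $Z_d(\gamma,\rho)$.

The replica operator on the memories thus has the form $\sum_{\vec\rho\in S_k^s}v(\vec\rho)\bigotimes_it^\chi_{\rho_i}$. Each qudit multiplies $v$ by
$$
\mathsf T(\vec\rho\,',\vec\rho)=Z_d(\gamma,\rho_s')\prod_{i=1}^sw(\rho_i'|\rho_i,\rho'_{i-1}),\qquad\rho_0'=e. \tag{A2}
$$
For $s=1$ this is Eq. (16).

Let $\alpha(\pi)=\langle A\rangle_\pi$. The operators $A_1\otimes\dots\otimes A_k$ and $\sum_\rho(Z_\chi^{-1}\alpha)(\rho)\,t_\rho^\chi\otimes1$ have the same moments, so the first gate treats them identically. At the other end, the normalized contraction of $t^{\chi d}_\rho$ with $(B_1\otimes\dots\otimes B_k)T_\gamma^{-1}$ is $Z_\chi(\gamma,\rho)Z_d(\gamma,\rho)\langle B\rangle_{\rho^*}$. Therefore
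$$
\mathbb E\,\mathcal C_U=\beta_\chi\mathsf T^nv_\chi,\qquad v_\chi=(Z_\chi^{-1}\alpha)\otimes\delta_e^{\otimes(s-1)},\qquad\beta_\chi(\vec\rho)=\langle B\rangle_{\rho_s^*}\prod_iZ_\chi(\gamma,\rho_i). \tag{A3}
$$
The matrix $\mathsf T$ is rational in $(\epsilon,\theta)$ and regular near $\{0\}\times[0,\frac14]$. Hence $\mathsf T=\mathsf T_0+\epsilon\mathsf T_1+O(\epsilon^2)$ uniformly in $\theta$.

### 2. The Slow Modes and Their Generator

Expanding Eq. (A1) as $w=w_0+\epsilon w_1+O(\epsilon^2)$ gives
$$
\sum_{\rho'\le\sigma}w_0(\rho'|\rho,\nu)=\zeta(\sigma,\rho)Z_d(\sigma,\nu),\qquad
\sum_{\rho'\le\sigma}w_1(\rho'|\rho,\nu)=H(\sigma,\rho)Z_d(\sigma,\nu)-\theta\,(Hw_0)(\sigma). \tag{A4}
$$
The first identity shows that $w_0(\rho'|\rho,\nu)$ vanishes unless $\rho'\ge\rho$, and that $w_0(\rho|\rho,\nu)=\theta^{h(\rho,\nu)}$. It also shows that $w_0(\cdot|\rho,\nu)=\delta_\rho$ whenever $\nu\le\rho$.

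Consequently $\mathsf T_0$ is triangular. Its diagonal entries are $\theta^{g(\rho_s)+\sum_ih(\rho_i,\rho_{i-1})}$, with $\rho_0=e$. They equal one on chains and are at most $\frac14$ elsewhere. Moreover, $\mathsf T_0\delta_{\vec\rho}=\delta_{\vec\rho}$ for every chain, so the eigenvalue one is semisimple.

Define a map $\mathsf S$ from vectors on $S_k^s$ to functions on chains by $(\mathsf Sv)(\vec\sigma)=\sum_{\vec\rho\le\vec\sigma}v(\vec\rho)$. Define $\mathsf R$ in the opposite direction by $\mathsf R\zeta_{\vec\rho}=\delta_{\vec\rho}$ for chains $\vec\rho$. Then $\mathsf{SR}=1$ and $\mathsf T_0\mathsf R=\mathsf R$.

We also have $\mathsf{ST}_0=\mathsf S$. To check this, sum Eq. (A2) over $\rho'_i\le\sigma_i$, starting from $i=s$. The prefactor equals one. Since $\rho'_{i-1}\le\sigma_{i-1}\le\sigma_i$, each sum gives $\zeta(\sigma_i,\rho_i)$ by Eq. (A4). Thus $\mathsf{RS}$ is the spectral projection of $\mathsf T_0$ at the eigenvalue one.

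Next we compute $(\mathsf{ST}_1\delta_{\vec\rho})(\vec\sigma)$ for a chain $\vec\rho$. Consider the term in which gate $i$ carries $w_1$. The gates $l<i$ force $\rho'_l=\rho_l$ and contribute $\zeta(\sigma_l,\rho_l)$. The gates $l>i$ sum to $\zeta(\sigma_l,\rho_l)$ as before. At gate $i$, the incoming $\nu=\rho_{i-1}$ lies below both $\rho_i$ and $\sigma_i$ whenever the other factors are nonzero. Equation (A4) then gives $(1-\theta)H(\sigma_i,\rho_i)$. Comparing with Eq. (13),
$$
\mathsf S\,\mathsf T_1\mathsf R=(1-\theta)L_s. \tag{A5}
$$

### 3. Separation of Time Scales

By compactness, the resolvent of $\mathsf T_0$ is bounded on the circle $|z|=\frac12$, uniformly in $\theta\in[0,\frac14]$. The resolvent of $\mathsf T$ differs from it there by $O(\epsilon)$. Let $\Pi$ be the spectral projection of $\mathsf T$ for the eigenvalues outside this circle. Contour integration gives
$$
\Pi=\mathsf{RS}+O(\epsilon),\qquad \mathsf T^n(1-\Pi)=\mathsf T_0^n(1-\mathsf{RS})+O(\epsilon2^{-n}),\qquad \mathsf T_0^n(1-\mathsf{RS})=O(2^{-n}).
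$$
The restriction of $\mathsf S$ to the range of $\Pi$ is a bijection, with inverse $\mathsf R'=\Pi\mathsf R(\mathsf S\Pi\mathsf R)^{-1}=\mathsf R+O(\epsilon)$. Hence $\mathsf T^n\Pi=\mathsf R'F^n\mathsf S\Pi$, where
$$
F=\mathsf{STR}'=1+\mathsf S(\mathsf T-\mathsf T_0)\mathsf R'=1+\epsilon(1-\theta)L_s+O(\epsilon^2).
$$
Taking the logarithm of $F$, we can write $F^n=e^{\tau L'}$ with $L'=L_s+O(\epsilon)$.

The vector $\delta_{(e,\dots,e)}$ is fixed exactly by $\mathsf T$, and $\mathsf S$ maps it to the constant function $\mathbf 1$. So $L'\mathbf 1=0$. Equation (13) likewise gives $L_s\mathbf 1=0$.

For $\tau$ in a bounded interval, with a constant that for now depends on this interval, we have shown that
$$
\mathsf T^n=\mathsf R\,e^{\tau L_s}\mathsf S+\mathsf T_0^n(1-\mathsf{RS})+O(\epsilon). \tag{A6}
$$

### 4. Long Times

Let $\gamma$ be the long cycle. We claim that, for every function $m$ on chains,
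$$
e^{\tau L_s}m\to m(\gamma,\dots,\gamma)\,\mathbf 1\qquad(\tau\to\infty). \tag{A7}
$$
For $k=2$, $L_s$ generates a Markov chain in which $\sigma_s,\sigma_{s-1},\dots,\sigma_1$ jump successively from $e$ to $\gamma$ at rate one. It has reached $(\gamma,\dots,\gamma)$ by time $\tau$, except with probability at most $r_\tau=\Pr[\mathrm{Poisson}(\tau)<s]$.

For general $k$ we realize $m$ by operators. Fix a chain $\vec\pi$ and let $k$ divide $\chi$. Let $A_i=\bigotimes_lA_i^{(l)}$, where $A_i^{(l)}=|i\rangle\langle\pi_l(i)|\otimes1_{\chi/k}$ acts on $M_l$. Then $m(\vec\sigma)=\prod_l\langle A^{(l)}\rangle_{\sigma_l}$ is a nonzero multiple of the indicator of $\vec\pi$. It suffices to prove Eq. (A7) for these functions.

Set $X_i=U^\dagger A_iU$. Let $y(\vec\sigma)$ be the averaged, normalized contraction of $X_1\otimes\dots\otimes X_k$ with $T_{\sigma_l}^{-1}$ on each $M_l$ and $T_\gamma^{-1}$ on the qudits. By Haar invariance, each memory may be twirled before the circuit acts. Step 1 then gives
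$$
y=Z_\chi^{\otimes s}\,\mathsf T^n\bigotimes_lZ_\chi^{-1}\alpha^{(l)},\qquad\alpha^{(l)}(\pi)=\langle A^{(l)}\rangle_\pi .
$$
By Eq. (A6), $y\to e^{\tau L_s}m$ on chains when $\chi\to\infty$ with $n(1-\theta)\epsilon\to\tau$.

There is a second expression for $y$. Attach an independent Haar unitary on $M_l$ to each block of $\sigma_l$. Let $u_i$ be the tensor product of the unitaries attached to the blocks containing $i$. Then
$$
y(\vec\sigma)=\mathbb E\,\langle u_1X_1u_1^\dagger\cdots u_kX_ku_k^\dagger\rangle .
$$
By multilinearity, it is enough to check this for product operators, one memory at a time. A non-crossing partition has a block of consecutive indices. Averaging its unitary replaces the corresponding product by its normalized trace, and the identity follows by induction on the number of blocks.

Let $\mathcal E$ be the normalized partial trace over all memories, and let $\|X\|_2^2=\langle X^\dagger X\rangle$. Since $\mathcal EX_i$ commutes with $u_i$, removing the $u_i$ one at a time gives
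$$
\big|y(\vec\sigma)-\langle A_1\cdots A_k\rangle\big|\le2\sum_i\mathbb E\,\|X_i-\mathcal EX_i\|_2 .
$$
Now $\mathbb E\|X_i-\mathcal EX_i\|_2^2$ equals $y(\gamma,\dots,\gamma)-y(e,\dots,e)$ for the two-replica problem with operators $A_i,A_i^\dagger$. By the case $k=2$, its limit is at most $2r_\tau$. Hence
$$
\big|(e^{\tau L_s}m)(\vec\sigma)-m(\gamma,\dots,\gamma)\big|\le2k\sqrt{2r_\tau},
$$
which proves Eq. (A7).

A convergent finite-dimensional semigroup converges exponentially fast. Let $P=\lim_{\tau\to\infty}e^{\tau L_s}$. Its range consists of constants, so $(L'-L_s)P=0$. Duhamel's formula gives
$$
e^{\tau L'}-e^{\tau L_s}=\int_0^\tau e^{(\tau-t)L'}(L'-L_s)\big(e^{tL_s}-P\big)\,dt .
$$
The right-hand side has norm at most $C\epsilon\sup_{t\le\tau}\|e^{tL'}\|$. For small $\epsilon$, this first bounds the supremum by a constant and then bounds the difference by $O(\epsilon)$. Thus Eq. (A6) holds uniformly in $n$.

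### 5. Boundary Vectors and Fluctuations

In Eq. (A3), $v_\chi=v_\infty+O(\epsilon)$ and $\beta_\chi=\beta_\infty+O(\epsilon)$, where the subscript $\infty$ means that $Z_\chi$ is replaced by $\zeta$. We have $(\mathsf Sv_\infty)(\vec\sigma)=\langle A\rangle_{\sigma_1}$. For every $v$ supported on chains, Eq. (6) gives
$$
\beta_\infty v=\sum_{\sigma\le\gamma}\kappa_{\sigma^*}(B)\,(\mathsf Sv)(\sigma,\dots,\sigma). \tag{A8}
$$
Inserting Eq. (A6) into Eq. (A3) yields $\mathbb E\,\mathcal C_U=\mathcal C_{s,\tau}+O(\epsilon+2^{-n})$. For $s=1$, Eq. (A8) holds for all $v$. The term $2^{-n}$ is then absent, because $\mathsf{ST}_0^n(1-\mathsf{RS})=0$.

By cyclicity of the trace, $\overline{\mathcal C_U}$ is again a correlator of the form (1). So $\mathbb E|\mathcal C_U|^2$ is given by Eq. (A3) with $2k$ replicas and with $\gamma$ a product of two disjoint $k$-cycles. A chain below this $\gamma$ is a pair of chains in $NC(k)$, and the defect is additive over the pair. By Eq. (13), the generator is $L_s\otimes1+1\otimes L_s$. Its semigroup converges to a projection onto constants, so the Duhamel estimate applies again. The boundary vectors factorize on chains as well. Therefore $\mathbb E|\mathcal C_U|^2=|\mathbb E\,\mathcal C_U|^2+O(\epsilon+(s-1)2^{-n})$.

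This proves Eq. (24) for large $\chi$. For the remaining values of $\chi$ it holds after enlarging $C_{k,s}$, since $|\mathcal C_U|\le1$ and $e^{\tau L_s}$ is uniformly bounded. ∎

## Appendix B: Calculation of the First Correction

Take $s=1$. Write $\kappa(\rho)=\kappa_\rho(A)$, and let $\beta^{(j)}(\rho)=\langle B\rangle_{\rho^*}\mathbf 1[g(\rho)=j]$. Then
$$
v_\chi=\kappa-\epsilon\,\zeta^{-1}H\kappa+O(\epsilon^2),\qquad\beta_\chi=\beta^{(0)}+\epsilon\beta^{(1)}+O(\epsilon^2),\qquad\beta^{(j)}\Delta=\theta^j\beta^{(j)}.
$$
By Eq. (6), $\beta^{(0)}=\omega\zeta$ for the row vector $\omega(\pi)=\kappa_{\pi^*}(B)\mathbf 1[g(\pi)=0]$. Using Eq. (16), the coefficient of $\epsilon$ in Eq. (A3) is
$$
\theta^n\beta^{(1)}\kappa+\omega H\Big[(1-\theta)\sum_{j=0}^{n-1}\Delta^j-1\Big]\kappa. \tag{B1}
$$
By Eq. (4), $\omega H$ is supported on permutations of genus at most one. The bracket equals $n(1-\theta)-1$ in genus zero and $-\theta^n$ in genus one.

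By Eq. (8), the genus-zero part of Eq. (B1) is $[n\theta-(n-1)]a_k$. For $g(\rho)=1$, Eq. (6) has two kinds of terms. Those with $g(\pi)=0$ and $h(\pi,\rho)=1$ sum to $(\omega H)(\rho)$, and they cancel in Eq. (B1). Those with $g(\pi)=1$ and $\rho\le\pi$ remain and give $\theta^nb_k$. This proves Eqs. (21) and (22).

Now let all operators be traceless and $k\ge3$. A nonzero term of $a_k$ requires that neither $\rho$ nor $\pi^*$ has a singleton. For any $\sigma\in NC(k)$ we have $\#\sigma+\#\sigma^*=k+1$, so $\sigma$ and $\sigma^*$ together have at least two singletons. Hence $\pi$ and $\rho^*$ each have at least two.

No singleton of $\pi$ survives in $\pi\vee\rho$. The two merged blocks must therefore be singletons $\{i\}$ and $\{j\}$. It follows that $\{i,j\}$ is a block of $\rho$, and that every other block of $\rho$ lies inside a block of $\pi$.

The singletons of $\rho^*$ give two indices $l$ with $\rho(l)=l+1$ modulo $k$. Since $k\ge3$, one of them has $\{l,l+1\}\ne\{i,j\}$. Then $l$ and $l+1$ share a block of $\pi$, so $\pi(l)=l+1$ and $l$ is a singleton of $\pi^*$. This contradiction shows that $a_k=0$. ∎

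## Appendix C: Calculation of the Six-Point Front

For $k\le3$, $L_s$ generates the classical nested coalescent. For traceless observables and $k=2,3$, Eq. (23) reduces to $\langle A^k\rangle\langle B^k\rangle$ times the probability that $\sigma_1=\gamma$ at time $\tau$, starting from $(e,\dots,e)$. For $k=2$ this probability is $\Pr[\mathrm{Poisson}(\tau)\ge s]$, which tends to $\Psi(\xi)$.

For $k=3$, let $x_1$ count the levels $\sigma_i$ with at most two blocks, and let $x_2\le x_1$ count those with one block. Higher levels evolve autonomously, so we may continue the chain indefinitely below $\sigma_1$. The required probability is then $\Pr[x_2(\tau)\ge s]$. When $x_1>x_2$, each counter increases at rate one. When $x_1=x_2$, the first increases at rate three and the second does not move.

Let $\Lambda(t)$ be the time spent with $x_1=x_2$ up to time $t$. Then
$$
\eta_1=x_1-t-2\Lambda,\qquad\eta_2=x_2-t+\Lambda
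$$
are martingales with unit jumps and no common jumps. Their predictable quadratic variations are $t+2\Lambda$ and $t-\Lambda$.

The gap $x_1-x_2=\eta_1-\eta_2+3\Lambda$ is non-negative, and $\Lambda$ grows only when it vanishes. Skorokhod's reflection lemma gives $3\Lambda(t)=\sup_{u\le t}(\eta_2-\eta_1)(u)$. Doob's inequality then implies $\mathbb E\Lambda(t)=O(\sqrt t)$.

The rescaled martingales $\eta_i(\tau\,\cdot)/\sqrt\tau$ thus have vanishing jumps, and their predictable covariation matrix at time $t$ tends in probability to $t$ times the identity. By the martingale central limit theorem [27, Theorem 7.1.4], they converge to independent Brownian motions $W_1,W_2$. The centered and rescaled counters therefore converge to Brownian particles with asymmetric collisions, of the kind studied in Ref. [28]. In particular,
$$
\frac{x_2(\tau)-\tau}{\sqrt\tau}\ \Longrightarrow\ Y=W_2(1)-\frac13\sup_{u\le1}(W_2-W_1)(u).
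$$

Put $W=(W_2-W_1)/\sqrt2$ and $\overline W=\sup_{u\le1}W(u)$. Then $\sqrt2\,Y=G+W(1)-\frac23\overline W$, where $G$ is a standard Gaussian independent of $W$. By the reflection principle, $(\overline W,\overline W-W(1))$ has density $2(u+v)\phi(u+v)$ on $u,v>0$. Integrating along $u/3-v=y$, the variable $W(1)-\frac23\overline W$ has density $\frac32\phi(y)$ for $y<0$ and $\frac32\phi(3y)$ for $y>0$.

Let $G'$ be another independent standard Gaussian. With probability $\frac34$, $Y$ is distributed as $(G-|G'|)/\sqrt2$. This is the minimum of two independent standard Gaussians, and has tail function $\Psi^2$. With probability $\frac14$, $Y$ is distributed as $(G+|G'|/3)/\sqrt2$. Adding the two contributions gives Eq. (25). ∎
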